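\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\wto}{\stackrel{w}{\to}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathscr P}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\sg}{\mathsf g}
\newcommand{\sh}{\mathsf h}
\newcommand{\Wass}{\mathsf W_2}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
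\allowdisplaybreaks

\title{Adaptive Spectral-Risk Portfolios without Truncation,\\ from Fixed to Proportional Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under elliptical returns, the spectral risk measure used to fit a target-return portfolio can be chosen purely for precision. Zhou and Yuan showed how to learn the best one when the number of assets $N$ is fixed, returns are a normal scale mixture, and the CVaR levels are confined to a fixed interval $[u,1-u]$. We remove the restriction on the levels and let $N$ grow with the sample size $T$. For $N=o(T)$ and elliptical returns with more than two moments, a rule computed from one small quadratic program attains the unrestricted efficiency bound of the spectral class. For $N/T\to\gamma\in(0,1)$ and scale mixtures with finite variance, we find the limiting estimation error uniformly over all spectral measures. We then construct a data-driven measure that matches the best measure chosen in hindsight by an oracle who knows the true portfolio. In particular it does at least as well as sample mean-variance optimization, so the fixed-dimensional efficiency ordering persists in proportional dimension. Neither rule splits the sample.
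\end{abstract}

\section{Introduction}

When many loss functions identify the same parameter, choosing among them is a question of precision. The answer depends on the distribution of the data, and it may also depend on the number of parameters per observation. This paper studies both dependences for portfolios fitted by minimizing a spectral risk measure, that is, a mixture of conditional values-at-risk (CVaR) over levels drawn from a measure $m$.

Our starting point is \citet{ZY}. For a fixed number of assets and normal scale-mixture returns, they show that the fitted weights have asymptotic covariance
\[
\Sigma_{\rm common}+I(m;c)\,\Sigma_\perp ,
\]
where only the scalar $I(m;c)$ depends on $m$. Their main theorem (Theorem 6.2) states that a data-driven measure attains
\[
I_u=\min\{I(m;c):m\in\cP([u,1-u])\}
\]
for each fixed $u\in(0,1/2)$. Their implementation of it requires four moments. They do not treat $u\downarrow0$ jointly with $T\to\infty$, and they leave open whether the comparison with mean-variance optimization (MVO) survives when the number of assets is comparable to the sample size. We make three contributions.

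First, we remove the truncation. Theorem~\ref{thm:low} gives a feasible rule that attains $I_*=\inf_m I(m;c)$. It needs only a moment of some order $p>2$, covers elliptical laws that are not scale mixtures, and holds whenever $N=o(T)$. The gain over a fixed truncation is not uniformly small: however small $u$ is, there are scale mixtures with $I_u/I_*\ge\pi/2-o(1)$. The new rule is also strictly more efficient than MVO at every non-Gaussian law with four moments.

Second, we determine the estimation error when $N/T\to\gamma\in(0,1)$. The fitted weights are then inconsistent, and $I(m;c)$ no longer describes them. Theorem~\ref{thm:limit} expresses their limiting error through a convex problem on a hyperboloid in $L^2$. The convergence is uniform over all spectral measures, including the worst-case loss.

Third, we prove oracle adaptivity in that regime, against a stronger oracle. If $\ell$ denotes the relative squared error of the weights, Theorem~\ref{thm:high} gives a data-driven $\hat m$ with
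\[
\ell(\hat w_{\hat m})=(1+o_p(1))\inf_m\ell(\hat w_m).
\]
The infimum is taken after the sample is drawn. It therefore also covers MVO and every other strictly risk-averse, law-invariant convex criterion. For Student and Laplace returns, with the target at the minimum-variance mean, the improvement over MVO is strict at every $\gamma$.

Several literatures are related. Learning an efficient convex loss in fixed-dimensional regression is the subject of \citet{FKXS}, and our discretized rule is in the spirit of optimally weighted quantile regression \citep{Koenker}. \citet{BBEY} showed that the best regression loss changes with the aspect ratio. For portfolios in proportional dimension, \citet{EK10,EK13} analyzed MVO under scale mixtures. The corrections of the frontier parameters in Section~\ref{sec:highrule} are his, as is the idea of estimating individual radii. \citet{CKP} computed the error of single-level CVaR portfolios under Gaussian returns by the nonrigorous replica method. We know of no earlier result that is uniform over risk measures, or that learns the best one, in this regime.

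Technically, the case $N=o(T)$ rests on a dimension-sharp bound for an empirical process indexed by halfspaces. The proportional case combines weak compactness in $L^2$ with the Gaussian min-max theorem \citep{Gordon,TOH}. One step there is a variant of the Wasserstein bound for projection pursuit of \citet{MZ}.

Section~\ref{sec:setup} introduces the model. Sections~\ref{sec:low} and~\ref{sec:high} treat the two regimes, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\section{Spectral-Risk Portfolios under Elliptical Returns}\label{sec:setup}

\subsection{Model and Estimators}

For an integrable loss $Y$ with quantile function $q_Y$, let $\CVaR_\alpha(Y)=(1-\alpha)^{-1}\int_\alpha^1q_Y$ for $\alpha\in[0,1)$, and $\CVaR_1(Y)=\operatorname{ess\,sup}Y$. A probability measure $m\in\cP([0,1])$ defines $\rho_m=\int\CVaR_\alpha\,dm(\alpha)$. If $m(\{1\})=0$, then $\rho_m(Y)=\int\varphi_mq_Y$, where $\varphi_m(t)=\int_{[0,t)}(1-\alpha)^{-1}dm(\alpha)$.

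We observe returns $r_1,\dots,r_T\in\R^N$, with sample mean $\hat\mu$ and sample covariance $\hat\Sigma$ (divisor $T$). A functional of a vector in $\R^T$ is evaluated at the empirical law of its entries. Given a target return $\mu_0$, we write $\hat w_m$ for any solution of
\begin{equation}\label{eq:erm}
\text{minimize}\quad\rho_m\big((-w^\top r_i)_{i\le T}\big),\qquad\text{subject to}\quad w^\top\one=1,\quad w^\top\hat\mu=\mu_0 .
\end{equation}
We always exclude $m=\delta_0$, for which the objective is constant on the feasible set.

For a mean $\mu$ and a covariance $\Sigma\succ0$, the frontier parameters are
\begin{gather*}
\sigma_g^2=\frac1{\one^\top\Sigma^{-1}\one},\qquad \mu_g=\sigma_g^2\,\one^\top\Sigma^{-1}\mu,\qquad \Delta=\|\Sigma^{-1/2}(\mu-\mu_g\one)\|,\\
b_0=\frac{\mu_0-\mu_g}{\sigma_g\Delta},\qquad s_0=\sqrt{1+b_0^2},\qquad c=\frac{b_0}{s_0\Delta}.
\end{gather*}

\begin{ass}\label{ass:ell}
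We have $r_i=\mu+\Sigma^{1/2}\xi_i$, where the $\xi_i$ are i.i.d.\ and spherically symmetric in $\R^N$, $N\ge3$. A coordinate $X$ of $\xi_i$ satisfies $\P(X=0)=0$ and $\E X^2=1$. The quantities $N,\mu,\Sigma,\mu_0$ may depend on $T$, but $\Delta>0$, $b_0$ and the law of $X$ do not.
\end{ass}

Let $F$ and $q$ be the distribution and quantile functions of $X$. A coordinate of a uniform point on a sphere in $\R^3$ is uniform on an interval. Hence $X$ is a mixture of centered uniform laws, $F$ is continuous, and $q$ is continuous and is convex on $[1/2,1)$.

The common population target is the Markowitz portfolio $w_*$, which minimizes $w^\top\Sigma w$ subject to $w^\top\one=1$ and $w^\top\mu=\mu_0$. We measure error by
\[
\ell(w)=\frac{(w-w_*)^\top\Sigma(w-w_*)}{w_*^\top\Sigma w_*}.
\]

\subsection{Canonical Coordinates}

Let $O$ be an orthogonal matrix whose first two rows are $\sigma_g\Sigma^{-1/2}\one$ and $\Delta^{-1}\Sigma^{-1/2}(\mu-\mu_g\one)$. Put $\theta=O\Sigma^{1/2}w/\sigma_g$ and $x_i=-O\xi_i$, so that $-w^\top r_i=-w^\top\mu+\sigma_gx_i^\top\theta$. Let $\bar x$ and $S$ be the sample mean and covariance of the $x_i$. Problem \eqref{eq:erm} becomes
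\begin{equation}\label{eq:canon}
\text{minimize}\quad\rho_m\big((x_i^\top\theta)_i\big)-\bar x^\top\theta,\qquad\text{subject to}\quad\theta=(1,b,v),\quad\Delta(b-b_0)=\bar x^\top\theta,
\end{equation}
with $v\in\R^{N-2}$. The target is $\theta_*=(1,b_0,0)$, and $\ell(w)=\{(b-b_0)^2+\|v\|^2\}/s_0^2$. In these coordinates the matrices $\Sigma_{\rm common}$ and $\Sigma_\perp$ of \citet{ZY} are $s_0^2\Delta^{-2}e_2e_2^\top$ and $s_0^2\sum_{j\ge3}e_je_j^\top$.

A tilde marks a frontier parameter computed from $(\hat\mu,\hat\Sigma)$. With $a=\Delta e_2-\bar x$,
\begin{equation}\label{eq:tilde}
\frac{\sigma_g^2}{\tilde\sigma_g^2}=e_1^\top S^{-1}e_1,\qquad
\frac{\tilde\mu_g-\mu_g}{\sigma_g}=\frac{e_1^\top S^{-1}a}{e_1^\top S^{-1}e_1},\qquad
\tilde\Delta^2=a^\top S^{-1}a-\frac{(e_1^\top S^{-1}a)^2}{e_1^\top S^{-1}e_1}.
\end{equation}

\section{Data-Adaptive Estimation without Endpoint Truncation}\label{sec:low}

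\subsection{The Unrestricted Efficiency Bound}

Let $X_1,X_2$ be two coordinates of $\xi_i$. Their joint law is determined by $F$. Define an absolutely continuous probability measure on $(0,1)$ by $\tau(J)=\E[X_2^2;F(X_1)\in J]$. Rotating $(X_1,X_2)$ does not change $\E[X_2(X_1-z)_+]$. Differentiating in the angle gives the Stein-type identity
\begin{equation}\label{eq:stein}
\E[X_2^2;X_1>z]=\E[X(X-z)_+],\qquad z\in\R .
\end{equation}
Write $\|\cdot\|_\tau$ for the norm of $L^2(\tau)$. For $m(\{1\})=0$ and $\rho_m(X)<\infty$, set
\[
I(m;c)=\|g_m\|_\tau^2,\qquad g_m=c+\frac{\varphi_m-1}{\rho_m(X)}.
\]
For scale mixtures this is the functional of \citet{ZY}, in the form used to prove their Theorem 5.4. Each $g_m$ belongs to the convex set
\[
\cG=\Big\{g\text{ nondecreasing on }(0,1):\ \int g=c,\ \int gq=1\Big\},
\]
and each bounded member of $\cG$ equals some $g_m$ almost everywhere. Bounded functions suffice in the infimum below (Appendix~\ref{app:low}), so
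\[
I_*:=\inf_{g\in\cG}\|g\|_\tau^2=\inf_mI(m;c).
\]

\subsection{The Rule and Its Oracle Adaptivity}

By \eqref{eq:stein}, $\tau$ can be estimated from the returns of a single portfolio, with no estimate of a radial distribution. Let $\hat q$ be the empirical quantile function of the losses of the equally weighted portfolio, standardized to mean zero and variance one. For an integer $k\ge2$, let $J_j=((j-1)/k,j/k]$ and
\[
\hat\tau_j=\hat t_{j-1}-\hat t_j,\qquad \hat t_0=1,\quad\hat t_k=0,\quad\hat t_j=\int_0^1\hat q\,\big(\hat q-\hat q(j/k)\big)_+\quad(0<j<k).
\]
These weights are nonnegative, because $z\mapsto\int\hat q(\hat q-z)_+$ decreases from $1$ to $0$. Let $\hat g=\sum_j\hat g_j\one_{J_j}$ solve
\begin{equation}\label{eq:qp}
\text{minimize}\quad\sum_{j=1}^k\hat\tau_jg_j^2,\qquad\text{subject to}\quad g_1\le\dots\le g_k,\quad\int g=\tilde c,\quad\int g\hat q=1 .
\end{equation}
The selected measure is
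\[
\hat m\ \propto\ \sum_{j<k}(1-j/k)(\hat g_{j+1}-\hat g_j)\,\delta_{j/k}.
\]

\begin{thm}[Oracle adaptivity without truncation]\label{thm:low}
Suppose Assumption~\ref{ass:ell} holds, $N/T\to0$, and $\E|X|^p<\infty$ for some $p>2$. Take $k=2+\lfloor\log(T/N)\rfloor$.
\begin{itemize}
\item[(i)] If $N,\mu,\Sigma,\mu_0$ are fixed, then
$\sqrt T(\hat w_{\hat m}-w_*)\wto{\sf N}(0,\Sigma_{\rm common}+I_*\Sigma_\perp)$.
\item[(ii)] If $N\to\infty$, then $(T/N)\,\ell(\hat w_{\hat m})\pto I_*$.
\end{itemize}
With only two moments, both statements hold for every $k\to\infty$ that grows slowly enough, depending on $F$ and on $N/T$. With only two moments they also hold for $\hat w_m$, with $I(m;c)\ge I_*$ in place of $I_*$, for every fixed $m\in\cP([0,1))$ with bounded $\varphi_m$.
\end{thm}

\subsection{Comparison with MVO and with a Fixed Truncation}

When $\E X^4<\infty$, the coefficient of $\Sigma_\perp$ for sample MVO is $I_{\rm MV}=c^2+\E X^4/3$; see \citet[Corollary 4.3]{ZY}, whose calculation uses only the moments of order at most four.

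\begin{prop}\label{prop:gain}
(i) If $\E X^4<\infty$ and $X$ is not Gaussian, then $I_*<I_{\rm MV}$.

(ii) Let $c=0$. For every $u\in(0,1/2)$, the supremum of $I_u/I_*$ over two-point normal scale mixtures is at least $\pi/2$.
\end{prop}

\section{Data-Adaptive Estimation in Proportional Dimension}\label{sec:high}

\begin{ass}\label{ass:prop}
Assumption~\ref{ass:ell} holds and $N/T\to\gamma\in(0,1)$. Moreover $x_i=\lambda_iz_i$, where $z_i\sim{\sf N}(0,I_N)$ is independent of $\lambda_i\sim P_\lambda$, $\lambda_i>0$, and $\E\lambda_i^2=1$.
\end{ass}

By Schoenberg's theorem, the mixture form already follows from Assumption~\ref{ass:ell} when $N\to\infty$.

\subsection{The Limiting Estimation Error}

We first normalize the criteria so that they form a compact family. For $\alpha\in[0,1]$ and $\nu\in\cP([0,1])$, let
\[
d_\alpha(Y)=\CVaR_\alpha(Y)+\CVaR_{1-\alpha}(-Y),\qquad D_\nu(Y)=\int d_\alpha(Y)\,d\nu(\alpha)\in[0,\infty].
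\]
We have $\CVaR_\alpha(Y)-\E Y=\alpha\,d_\alpha(Y)$ for $\alpha>0$. Thus the objective in \eqref{eq:canon} is a positive multiple of $D_{\nu_m}$, where $d\nu_m\propto\alpha\,dm$.

Conversely, at sample size $T$ every $D_\nu$ is a positive multiple of such an objective. Indeed, on $\R^T$ we have $(1-\alpha)d_\alpha=(1-1/T)d_{1/T}$ for $\alpha\le1/T$. Use this relation to move the mass of $[0,1/T)$ to $1/T$, then divide by $\alpha$ and normalize.

Realize $\lambda\sim P_\lambda$ and $Z\sim{\sf N}(0,1)$ on $\Omega=(0,1)^3$, with Lebesgue measure, as quantile transforms of the first two coordinates. For $W\in L^2(\Omega)$ define
\[
s(W)=\frac{\E[WZ]}{1-\gamma},\qquad b(W)=b_0+\frac{\E[\lambda W]}{\Delta},\qquad t(W)^2=s(W)^2-1-b(W)^2 .
\]
The limiting problem is the convex program
\begin{equation}\label{eq:limit}
V(\nu)=\inf_{W\in\cH}D_\nu(\lambda W),\qquad
\cH=\Big\{W:\sqrt{\E W^2+\gamma(1+b(W)^2)}\le\sqrt{1-\gamma}\;s(W)\Big\}.
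\end{equation}
Here $\lambda W$ represents the in-sample loss of a portfolio, and $s(W)$ its out-of-sample volatility, both in units of $\sigma_g$.

\begin{thm}[Uniform limit]\label{thm:limit}
Under Assumption~\ref{ass:prop}, problem \eqref{eq:limit} has a unique solution $W_\nu$ for each $\nu\in\cP([0,1])$. The function
\[
L(\nu)=\frac{(b(W_\nu)-b_0)^2+t(W_\nu)^2}{s_0^2}
\]
is positive and weakly continuous, and
\[
\sup_{m\ne\delta_0}\ \sup_{\hat w_m}\big|\ell(\hat w_m)-L(\nu_m)\big|\pto0,
\]
where the inner supremum is over all solutions of \eqref{eq:erm}.
\end{thm}

In particular, $L_*=\min_\nu L(\nu)$ is attained and positive.

\subsection{The Rule and Its Oracle Adaptivity}\label{sec:highrule}

Let $\hat\mu_{-i}$ and $\hat\Sigma_{-i}$ be the sample mean and covariance without observation $i$, the latter still with divisor $T$. Set
\[
Q_i=N^{-1}(r_i-\hat\mu_{-i})^\top\hat\Sigma_{-i}^{-1}(r_i-\hat\mu_{-i}),\qquad\bar Q=T^{-1}\sum_iQ_i,
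\]
and
\[
\hat\lambda_i^2=\frac{Q_i}{\bar Q},\qquad
\hat\Delta^2=\frac{\tilde\Delta^2-N/(T-N)}{\bar Q}\vee\frac1T,\qquad
\hat b_0=\frac{\mu_0-\tilde\mu_g}{\bar Q^{1/2}\,\tilde\sigma_g\,\hat\Delta}.
\]
Define $\hat L$ as $L$, with $(P_\lambda,\Delta,b_0,\gamma)$ replaced by $(T^{-1}\sum_i\delta_{\hat\lambda_i},\hat\Delta,\hat b_0,N/T)$. Let $\hat\nu$ minimize $\hat L$ up to an error $o_p(1)$. In this section, $\hat m$ is the spectral measure that corresponds to $\hat\nu$.

\begin{thm}[Oracle adaptivity in proportional dimension]\label{thm:high}
Under Assumption~\ref{ass:prop}, $\sup_\nu|\hat L(\nu)-L(\nu)|\pto0$. Consequently,
\[
\ell(\hat w_{\hat m})\pto L_*,\qquad\qquad\frac{\ell(\hat w_{\hat m})}{\inf_{m\ne\delta_0}\inf_{\hat w_m}\ell(\hat w_m)}\pto1 .
\]
\end{thm}

\subsection{Comparison with Other Convex Criteria}

Call $\mathcal R:\R^T\to\R$ a \emph{risk-averse criterion} if it is convex and permutation invariant, and $\mathcal R(y)>\mathcal R(\bar y\one)$ for nonconstant $y$. Examples are the variance, the semivariance, entropic risk, and the average of any strictly convex disutility.

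\begin{cor}\label{cor:all}
Let $\mathcal M_T$ be the set of all portfolios that minimize some risk-averse criterion of the sample losses under the constraints of \eqref{eq:erm}. Under Assumption~\ref{ass:prop},
\[
\ell(\hat w_{\hat m})\le(1+o_p(1))\inf_{w\in\mathcal M_T}\ell(w).
\]
In particular, $\ell(\hat w_{\hat m})\le(1+o_p(1))\,\ell(\hat w_{\rm MV})$ for the sample MVO portfolio.
\end{cor}

The last inequality can be strict in the limit. The limiting behavior of MVO itself was found by \citet{EK13}; we rederive the case we need.

\begin{prop}\label{prop:mvo}
Suppose Assumption~\ref{ass:prop} holds and $b_0=0$. Let $h=\beta\lambda^2/(1+\beta\lambda^2)$, where $\beta>0$ solves $\E h=\gamma$. Then
\[
\ell(\hat w_{\rm MV})\pto L_{\rm MV}=\frac{\E h^2}{\gamma-\E h^2},
\]
and $L_*<L_{\rm MV}$ unless $\E[h\mid h(1-h)]$ is constant. In particular, $L_*<L_{\rm MV}$ at every $\gamma\in(0,1)$ for Student $t$ returns ($\lambda^2$ inverse gamma) and for Laplace returns ($\lambda^2$ exponential).
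\end{prop}

\section{Conclusion}\label{sec:conc}

The best spectral criterion can be learned at no first-order cost, with no restriction on its levels, for every limiting aspect ratio in $[0,1)$. Beyond $N=T+1$, unregularized risk minimization generically has an unbounded set of solutions.

As in \citet{ZY}, optimality is relative to a class of risk-minimizing rules. Shrinkage estimators, and estimators that reweight observations by their radii, lie outside that class. We use different rules in the two regimes, and we prove optimality in hindsight only in the proportional one. There, each value $\hat L(\nu)$ comes from a convex program, but we make no claim about the cost of minimizing over $\nu$. A single efficiently computable rule, and a theory for dependent returns, remain open.

\appendix

\section{Proofs for Section~\ref{sec:low}}\label{app:low}

Throughout the appendices, ``with high probability'' means with probability tending to one, and $\Wass$ is the quadratic Wasserstein distance.

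Let $P$ and $P_T$ be the law and the empirical law of the $x_i$. Put $\eps=\sqrt{N/T}$, so that $\|\bar x\|=O_p(\eps)$. In this appendix we write $x=Rz$, where $R=\|x\|/\sqrt N$ and $z$ is uniform on the sphere of radius $\sqrt N$, independently of $R$. The vector $z$ is sub-Gaussian with an absolute constant. Since $R^2$ is an average of variables distributed as $X^2$, Jensen's inequality gives
\[
\E[R^2;R>M]\le2\E(R^2-M^2/2)_+\le2\E(X^2-M^2/2)_+=:\omega(M)^2 .
\]
Let $x_\perp$ denote the last $N-2$ coordinates of $x$, and put $U=F(x^\top\theta_*/s_0)$ and $\Xi(f)=P_T[x_\perp f(U)]$. For deterministic $f\in L^2(\tau)$, the vector $x_\perp f(U)$ has mean zero and covariance $\|f\|_\tau^2I$, and it is uncorrelated with $x^\top\theta_*$. In particular,
\begin{equation}\label{eq:iso}
\E\|\Xi(f)\|^2\le\eps^2\|f\|_\tau^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:low}}

Call a random sequence \emph{negligible} if its product with each fixed power of $k$ tends to zero in probability. Let $M=\eps^{-1/32}$, and let $F_T$ be the empirical law of $T$ independent copies of $X$. We use only that $k\to\infty$ and that
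\begin{equation}\label{eq:negl}
\eps,\qquad\omega(M),\qquad\Wass(F_T,F)\qquad\text{are negligible.}
\end{equation}
These three sequences tend to zero in probability, so \eqref{eq:negl} holds if $k$ grows slowly enough. Suppose $\E|X|^p<\infty$, where we may take $2<p<4$. Then $\omega(M)^2=O(M^{2-p})$, and $\E\Wass^2(F_T,F)=O(T^{-(p-2)/p})$ by \citet[Theorem 1]{FG}. All three sequences are then $O_p(\eps^a)$ for some $a>0$, and \eqref{eq:negl} holds for the stated $k$.

\paragraph{The oracle score.}
For nonconstant, bounded, nondecreasing $g$, let $\mathcal Ng=c+(g-\int g)/\int gq\in\cG$. Given $g\in\cG\cap L^2(\tau)$, clip it at $\pm K$ and apply $\mathcal N$. By dominated convergence the result tends to $g$ in $L^2(\tau)$ as $K\to\infty$. So bounded functions suffice in the definition of $I_*$. Likewise, a bounded $g\in\cG$ is the limit of its normalized midpoint approximations on the cells $J_j$.

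Let $g^{(k)}$ minimize $\|g\|_\tau$ over the members of $\cG$ that are constant on these cells. We have shown that $\|g^{(k)}\|_\tau^2\to I_*$. By convexity of $\cG$,
\[
\|g-g'\|_\tau^2\le2\|g\|_\tau^2+2\|g'\|_\tau^2-4I_*\qquad(g,g'\in\cG).
\]
Hence $g^{(k)}$ converges in $L^2(\tau)$ to some $g_*$, and $\|g_*\|_\tau^2=I_*$.

\paragraph{The estimated inputs.}
By \eqref{eq:negl}, $\|\hat q-q\|_{L^2(0,1)}$ is negligible. Convexity, symmetry and the bound $q(1-t)\le t^{-1/2}$ show that $q$ is $8k^{3/2}$-Lipschitz on $[1/(2k),1-1/(2k)]$. Compare $\hat q(j/k)$ with the averages of $\hat q$ over the two adjacent intervals of length $\eta\le1/(2k)$. By monotonicity,
\[
\max_{0<j<k}|\hat q(j/k)-q(j/k)|\le8k^{3/2}\eta+\eta^{-1/2}\|\hat q-q\|_{L^2(0,1)}.
\]
We may take $\eta$ to be an arbitrarily high power of $1/k$, so the left side is negligible. By \eqref{eq:stein} and the Cauchy--Schwarz inequality, so is $\max_j|\hat\tau_j-\tau(J_j)|$.

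Next, $S\succeq P_T[xx^\top\one_{R\le M}]-\bar x\bar x^\top$. The first matrix on the right has mean at least $(1-\omega(M)^2)I$. It is within $O_p(M^2\eps)$ of its mean in operator norm, by the sub-Gaussian covariance bound \citep[Chapter 4]{Ver}. Thus $S\succeq(1-\delta)I$ with $\delta$ negligible. For a deterministic unit vector $e$, the quantity $e^\top Se-1$ is negligible by \eqref{eq:negl}, and
\[
(e^\top Se)^{-1}\le e^\top S^{-1}e\le(1-\delta)^{-1}.
\]
By polarization, $e_i^\top S^{-1}e_j-\one_{i=j}$ is negligible for $i,j\le2$. By \eqref{eq:tilde}, $\tilde c-c$ is negligible.

\paragraph{The estimated score.}
Let $k\ge4$. The event $F(X_1)\in J_k$ has probability $1/k$, and on it $\|(X_1,X_2)\|\ge q(3/4)>0$. The polar angle of $(X_1,X_2)$ is uniform, so its sine has modulus at most $1/(2k)$ with probability at most $1/(2k)$. Therefore
\[
\tau(J_1)=\tau(J_k)\ge q(3/4)^2(2k)^{-3}.
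\]
Let $\hat{\mathcal N}$ be the map $\mathcal N$ with $(\tilde c,\hat q)$ in place of $(c,q)$. Applying $\mathcal N$ and $\hat{\mathcal N}$ to $\one_{(\lfloor k/2\rfloor/k,1)}$ shows that the population and empirical quadratic programs have values $O_p(1)$. A monotone step function attains its largest modulus on an end cell. Hence $\|g^{(k)}\|_\infty$ and $\|\hat g\|_\infty$ are $O_p(k^{3/2})$.

It follows that $\int\hat g-c$, $\int\hat gq-1$, $\|\mathcal N\hat g-\hat g\|_\infty$ and $\|\hat{\mathcal N}g^{(k)}-g^{(k)}\|_\infty$ are negligible. Since $\hat{\mathcal N}g^{(k)}$ is feasible in \eqref{eq:qp}, optimality of $\hat g$ bounds $\|\mathcal N\hat g\|_\tau^2-\|g^{(k)}\|_\tau^2$ above by a negligible quantity. Since $g^{(k)}$ has least norm in a convex set containing $\mathcal N\hat g$, this difference is at least $\|\mathcal N\hat g-g^{(k)}\|_\tau^2$. Thus $\|\hat g-g^{(k)}\|_\tau$ is negligible.

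By the Cauchy--Schwarz inequality,
\[
\|\Xi(\hat g-g^{(k)})\|^2\le\|\hat g-g^{(k)}\|_\tau^2\sum_{j=1}^k\frac{\|\Xi(\one_{J_j})\|^2}{\tau(J_j)},
\]
and the sum is $O_p(k\eps^2)$ by \eqref{eq:iso}. Applying \eqref{eq:iso} also to $g^{(k)}-g_*$ gives
\begin{equation}\label{eq:score}
\Xi(\hat g)=\Xi(g_*)+o_p(\eps)=O_p(\eps).
\end{equation}

\paragraph{Expansion of the subgradients.}
Let $g$ be either $\hat g$ or a fixed bounded $g_m$. Let $q_\theta$ be the empirical quantile function of $(x_i^\top\theta)_i$, and put $C_\alpha(\theta)=\int_\alpha^1q_\theta$. The objective in \eqref{eq:canon} is a positive multiple of the convex, piecewise linear function
\[
\Lambda(\theta)=\int\Big(g-\int g\Big)q_\theta=\int_{(0,1)}C_\alpha(\theta)\,dg(\alpha)+\Big(g(0+)-\int g\Big)\bar x^\top\theta .
\]
The estimates below are uniform over $\alpha\in(0,1)$ and $\|\theta-\theta_*\|<\eps^{1/2}$.

Suppose first that the values $x_i^\top\theta$ are distinct. Then $\nabla C_\alpha(\theta)$ is a convex combination of two vectors $P_T[x\one_H]$, where $H=\{x:x^\top\theta/\|\theta\|>y\}$ for some $y$ and $|P_TH-(1-\alpha)|\le1/T$. Write $PH=1-\alpha'$. The VC inequality gives $\alpha'-\alpha=O_p(\eps)$. By spherical symmetry and the Cauchy--Schwarz inequality,
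\[
P[x\one_H]=\frac\theta{\|\theta\|}\int_{\alpha'}^1q=\frac\theta{\|\theta\|}\Big(\int_\alpha^1q+O_p(\eps^{1/2})\Big).
\]
Rotating a halfspace through an angle $\vartheta$ changes it by a set of $P$-measure at most $\vartheta/\pi$, as one sees on each orbit of the rotation. The angle between $\theta$ and $\theta_*$ is at most $\pi\eps^{1/2}/2$. So, with high probability,
\[
P(H\triangle\{U>\alpha\})\le\eps^{1/2}/2+|\alpha-\alpha'|\le\eps^{1/2}.
\]
By Lemma~\ref{lem:vc}, $(P_T-P)[x(\one_H-\one_{U>\alpha})]$ has norm $O_p(\eps\{\omega(M)+\eps^{1/32}\})$, which is $\eps$ times a negligible quantity.

Now integrate against $dg$, whose total mass is $O_p(k^{3/2})$. We have $\int(\int_\alpha^1q)\,dg(\alpha)=\int gq=1+o_p(1)$ and $\int g=c+o_p(1)$. Hence $d=\nabla\Lambda(\theta)$ satisfies
\begin{equation}\label{eq:grad}
d=\kappa\,\frac\theta{\|\theta\|}+(P_T-P)\big[x\,(g(U)-c)\big]+o_p(\eps),\qquad\text{with a scalar }\kappa=1+o_p(1).
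\end{equation}
Here $P$ integrates over $x$ with $g$ held fixed. Almost surely the $x_i$ are distinct, so every subgradient of $\Lambda$ is a convex combination of limits of such gradients. Thus \eqref{eq:grad} holds for all subgradients in the ball. Its middle term is $O_p(k^{3/2}\eps)=o_p(1)$, by Lemma~\ref{lem:vc} with both parameters equal to one.

\paragraph{Expansion of the minimizer.}
The feasible set is parametrized by $v$, through
\[
b-b_0=\frac{\bar x^\top\theta_*+\bar x_\perp^\top v}{\Delta-\bar x_2},
\]
where $\bar x_2$ is the second coordinate of $\bar x$. The subgradients of the objective as a function of $v$ are the vectors $d_\perp+d_2\bar x_\perp/(\Delta-\bar x_2)$.

For $\|v\|\le\eps^{1/2}/2$ we have $b-b_0=O_p(\eps)$, so \eqref{eq:grad} applies. It gives $d_2/(\Delta-\bar x_2)=b_0/(s_0\Delta)+o_p(1)=c+o_p(1)$. Since $P[x_\perp g(U)]=0$, the subgradients equal
\[
(1+o_p(1))\,v/s_0+\Xi(g)+o_p(\eps).
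\]
With high probability they all point strictly outward on the sphere $\|v\|=\eps^{1/2}/2$. By convexity, minimizers exist and lie inside this sphere. At a minimizer one subgradient is zero, so
\begin{equation}\label{eq:lin}
\hat v=-s_0\,\Xi(g)+o_p(\eps),\qquad\hat b-b_0=\bar x^\top\theta_*/\Delta+O_p(\eps^2).
\end{equation}
By \eqref{eq:score}, we may replace $g=\hat g$ here by the deterministic function $g=g_*$.

\paragraph{The limits.}
For fixed $N$, the central limit theorem and \eqref{eq:lin} give (i).

Let $N\to\infty$. Then $\hat b-b_0=O_p(T^{-1/2}+\eps^2)=o_p(\eps)$. Put $a_i=\|x_{i,\perp}\|g(U_i)$. Given these numbers, the directions of the $x_{i,\perp}$ are independent and uniform. Hence $\|T\,\Xi(g)\|^2$ has conditional mean $\sum a_i^2$ and conditional variance at most $2(\sum a_i^2)^2/(N-2)$.

Finally, $\sum a_i^2/(T(N-2))$ is the average over $j\ge3$ of the variables $P_T[(e_j^\top x)^2g(U)^2]$. Their common law does not depend on $N$, and they converge to $\|g\|_\tau^2$ in $L^1$. Thus $\|\Xi(g)\|^2/\eps^2\pto\|g\|_\tau^2$, which gives (ii). \qed

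\subsection{Proof of Proposition~\ref{prop:gain}}

(i) We have $c+q\in\cG$ and $\|c+q\|_\tau^2=c^2+\E X_1^2X_2^2=I_{\rm MV}$. For odd $\phi\in C_c^\infty(\R)$ and small $|\eta|$, the function $c+q+\eta\{\phi(q)-q\,\E[X\phi(X)]\}$ also lies in $\cG$. If $I_*=I_{\rm MV}$, the derivative of its squared norm vanishes at $\eta=0$:
\[
\E[X_2^2X_1\phi(X_1)]=\E[X_1^2X_2^2]\,\E[X\phi(X)].
\]
The even function $\E[X_2^2\mid X_1]$ is then constant, and hence equal to one. By \eqref{eq:stein}, $\P(X>z)=\int_z^\infty\E[X;X>y]\,dy$. So $X$ has a density with $f(z)=\int_z^\infty yf(y)\,dy$. This gives $f'=-zf$, and $X$ is Gaussian.

(ii) For $X=\lambda Z$ and $a=\varphi_m\circ F-1$, we have $I(m;0)=\E[\lambda^2a(X)^2]/(\E[Xa(X)])^2$. This ratio is unchanged by rescaling $\lambda$. Let $\lambda=1$ with probability $u$, and $\lambda=\eta$ otherwise. As $\eta\to0$,
\[
q(1-u)\to0,\qquad\E X_+\to u/\sqrt{2\pi},\qquad I_*\le\E\lambda^4/(\E\lambda^2)^2\to1/u .
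\]
If $m\in\cP([u,1-u])$, then $a$ equals its maximum $a_+$ above $q(1-u)$ and its minimum $a_-$ below $-q(1-u)$. Therefore
\[
0<\E[Xa(X)]\le(a_+-a_-)\E X_+,\qquad\E[\lambda^2a(X)^2]\ge u\,\P(Z>q(1-u))\,(a_+-a_-)^2/2 .
\]
It follows that $\liminf_{\eta\to0}I_u\ge\pi/(2u)$. \qed

\subsection{An Auxiliary Lemma}

\begin{lem}\label{lem:vc}
Let $\mathcal A_\eta$ consist of the sets $H\setminus H'$ of $P$-measure at most $\eta\le1$, where $H,H'$ are open halfspaces or empty. For $N\le T$ and $M\ge1$, with an absolute constant $C$,
\[
\E\sup_{A\in\mathcal A_\eta}\big\|(P_T-P)[x\one_A]\big\|\le C\eps\big\{\omega(M)+M(\eta+\eps)^{1/8}\big\}.
\]
\end{lem}

\begin{proof}
The class has VC dimension $O(N)$. We use two standard consequences \citep[Chapter 8]{Ver}. The first is the VC inequality $\E\sup_A|P_TA-PA|\le C\eps$. For the second, fix points $x_i$ and weights $a\in\R^T$, let $\sigma_i$ be independent random signs, and put $\varrho^2=\sup_A\sum a_i^2\one_A(x_i)$. The vectors $(a_i\one_A(x_i))_i$ have $r$-covering number at most $(C\|a\|/r)^{CN}$ for $r\le\|a\|$. Dudley's inequality, in its tail form, gives
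\begin{equation}\label{eq:dudley}
\P_\sigma\Big(\sup_A\Big|\sum_i\sigma_ia_i\one_A(x_i)\Big|>C\sqrt{N\|a\|\varrho}+C\varrho y\Big)\le2e^{-y^2}.
\end{equation}

Let $\mathcal E$ be a $1/2$-net of the unit sphere with at most $5^N$ points. By symmetrization, the expectation in the lemma is at most
\[
\frac4T\,\E\max_{e\in\mathcal E}\sup_A\Big|\sum_i\sigma_iR_i(z_i^\top e)\one_A(x_i)\Big| .
\]
We split the sum according to whether $R_i>M$.

For the terms with $R_i>M$, condition on the radii. Let $\Gamma_e$ be the supremum over $A$, and let $r^2=\sum R_i^2\one_{R_i>M}$. By \eqref{eq:dudley}, $\E\Gamma_e\le C\sqrt N\,r$. Reveal the pairs $(\sigma_i,z_i)$ one at a time. The $i$th martingale difference of $\Gamma_e$ is bounded in modulus by $R_i(|z_i^\top e|+1)$, so it is conditionally sub-Gaussian with constant $CR_i$. Hence $\Gamma_e-\E\Gamma_e$ is sub-Gaussian with constant $Cr$, and $\E\max_e\Gamma_e\le C\sqrt N\,r$. Averaging over the radii gives $C\sqrt{NT}\,\omega(M)$.

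For the remaining terms, condition on the data. Apply \eqref{eq:dudley} with $a_i=R_i\one_{R_i\le M}z_i^\top e$, and take a union bound over $\mathcal E$. The conditional expectation is at most $C(Na_*\varrho_*)^{1/2}$, where $a_*$ and $\varrho_*$ are the maxima of $\|a\|$ and $\varrho$ over $\mathcal E$. For any $K>0$,
\[
\varrho_*^2\le M^2\Big\{K^2T\sup_AP_TA+\max_{e\in\mathcal E}\sum_i(z_i^\top e)^2\one_{|z_i^\top e|>K}\Big\}.
\]
Bernstein's inequality and the VC inequality give
\[
\E a_*^2\le CM^2T,\qquad\E\varrho_*^2\le CM^2T\{K^2(\eta+\eps)+K^{-2}+\eps\}.
\]
Take $K=(\eta+\eps)^{-1/4}$. By H\"older's inequality, these terms contribute at most $C\sqrt{NT}\,M(\eta+\eps)^{1/8}$.
\end{proof}

\section{Proofs for Section~\ref{sec:high}}

Let $\bZ=[\bZ_1\ \bZ_2\ G]$ be the matrix with rows $z_i^\top$, where $G$ has $N-2$ columns. Norms of random variables on $\Omega$ are $L^2$ norms. Properties (D1)--(D4) are those of Lemma~\ref{lem:D}, and $\sg,\sh$ are the Gaussian vectors of Lemma~\ref{lem:gordon}.

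\subsection{Proof of Theorem~\ref{thm:limit}}

\paragraph{The feasible set.}
For real $s$, expanding the square gives
\begin{multline}\label{eq:square}
\|W-sZ\|^2-\gamma\{s^2-1-b(W)^2\}\\
=(1-\gamma)(s-s(W))^2+\big\{\|W\|^2+\gamma(1+b(W)^2)-(1-\gamma)s(W)^2\big\}.
\end{multline}
Taking $s=s(W)$ shows that on $\cH$ we have $t(W)^2\ge0$ and
\begin{equation}\label{eq:ball}
\|W-s(W)Z\|\le\sqrt\gamma\,t(W).
\end{equation}
This inequality is strict if $W$ is strictly feasible, that is, if the inequality in \eqref{eq:limit} is strict.

On $\cH$ we have $\E[WZ]>0$, and $t(W)>0$ because $\E[Z(s(W)Z-W)]=\gamma s(W)>0$. If $\lambda W$ is constant, then $\E[WZ]=0$. By (D1),
\begin{equation}\label{eq:pos}
\E[WZ]>0\quad\Longrightarrow\quad D_\nu(\lambda W)>0 .
\end{equation}

Call $W$ \emph{regular} if it is strictly feasible and $\lambda W$ is bounded. Given a strictly feasible $W$, clip $\lambda W$ at $\pm K$ and divide by $\lambda$. The result tends to $W$ in $L^2$, so it is regular for large $K$. By (D3), its objective value is no larger. The point $s_0Z$ is strictly feasible, since $1+\gamma<1/(1-\gamma)$. Hence regular points exist and $V(\nu)<\infty$.

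Mixing any $W\in\cH$ with a small proportion of a regular point, and then clipping, shows that $V(\nu)$ is the infimum over regular points. For regular $W$, the map $\nu\mapsto D_\nu(\lambda W)$ is continuous by (D4). The space of continuous functions on $\cP([0,1])$ is separable. So there is a countable set $\mathcal W$ of regular points with
\begin{equation}\label{eq:count}
V(\nu)=\inf_{W\in\mathcal W}D_\nu(\lambda W)\qquad\text{for all }\nu .
\end{equation}
In particular, $V$ is upper semicontinuous.

\paragraph{Existence, uniqueness and stability.}
Suppose that $\nu_n\to\nu$ weakly and $\lambda^{(n)}\to\lambda$ in $L^2(\Omega)$. Suppose that $W_n\in L^2(\Omega)$, $b_n\in\R$, $t_n\ge0$ and $s_n=(1+b_n^2+t_n^2)^{1/2}$, for $n\ge1$, satisfy
\begin{equation}\label{eq:approx}
\begin{gathered}
\|W_n-s_nZ\|\le\sqrt\gamma\,t_n+o(s_n),\qquad\Delta(b_n-b_0)=\E[\lambda^{(n)}W_n]+o(s_n),\\
\limsup_nD_{\nu_n}(\lambda^{(n)}W_n)\le V(\nu).
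\end{gathered}
\end{equation}
We show that \eqref{eq:limit} has a unique solution $W_\nu$ and that
\begin{equation}\label{eq:stab}
(b_n,t_n)\to(b(W_\nu),t(W_\nu)).
\end{equation}
Note that multiplication by $\lambda^{(n)}$ turns weak convergence in $L^2$ into weak convergence in $L^1$.

Suppose $s_n\to\infty$ along a subsequence. Then $W_n/s_n$ has a weak limit point $W$ with $\|W-Z\|\le\sqrt\gamma<1$, so $\E[WZ]>0$. By (D2) and homogeneity, $D_\nu(\lambda W)=0$. This contradicts \eqref{eq:pos}, so $s_n$ is bounded.

Every subsequence therefore has a further subsequence along which $W_n\rightharpoonup W$ and $(b_n,t_n,s_n)\to(b,t,s)$. In the limit,
\[
b=b(W),\qquad\|W-sZ\|\le\sqrt\gamma\,t<s,\qquad D_\nu(\lambda W)\le V(\nu).
\]
Thus $s(W)>0$, and the left side of \eqref{eq:square} is nonpositive. So $W\in\cH$, and $W$ is a minimizer. By \eqref{eq:ball}, any minimizing sequence for \eqref{eq:limit} satisfies \eqref{eq:approx}. Hence a minimizer exists.

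A minimizer cannot be strictly feasible: by \eqref{eq:pos}, shrinking it slightly would lower the objective. The left side of the inequality defining $\cH$ is the norm of $(W,\sqrt\gamma,\sqrt\gamma\,b(W))$, which is strictly convex in $W$. The midpoint of two distinct minimizers would therefore be a strictly feasible minimizer. So $W_\nu$ is unique, and the last braces in \eqref{eq:square} vanish at $W_\nu$. For the limit point above, \eqref{eq:square} now forces $s=s(W_\nu)$. This proves \eqref{eq:stab}.

Taking $W_n=W_{\nu_n}$ and using upper semicontinuity of $V$ shows that $L$ is continuous. It is positive because $t(W_\nu)>0$.

\paragraph{Every portfolio is nearly feasible in the limiting problem.}
This step adapts the outer bound of \citet{MZ}. Fix $\eta>0$ and condition on the radii. Let $\mathcal K$ be the set of $\zeta\in\R^T$ for which the empirical law of $(\lambda_i,\zeta_i)$ is within $\Wass$-distance $\eta$ of the law of $(\lambda,Z)$. An independent standard Gaussian vector lies in $\mathcal K$ with high probability. We claim that, with high probability,
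\begin{equation}\label{eq:outer}
\dist(\bZ\theta,\mathcal K)\le(\sqrt\gamma\,\|v\|+5\eta)\sqrt T\qquad\text{for all unit vectors }\theta=(\theta_1,\theta_2,v).
\end{equation}

Fix a unit vector $(\theta_1,\theta_2,t)$ with $t\ge0$, and condition also on $y_0=\theta_1\bZ_1+\theta_2\bZ_2$. Let
\[
E=\{y\in\R^T:\dist(y_0+y,\mathcal K)\ge(\sqrt\gamma\,t+\eta)\sqrt T\}.
\]
With high probability $y_0+t\sg\in\mathcal K$, and then $\dist(t\sg,E)\ge(\sqrt\gamma\,t+\eta)\sqrt T$. This exceeds $t\|\sh\|$ with high probability. By Lemma~\ref{lem:gordon}(i), with high probability no $v$ of norm $t$ has $Gv\in E$. A finite $\eta$-net of the triples $(\theta_1,\theta_2,t)$, and the high-probability bound $\|\bZ\|_{\rm op}\le3\sqrt T$, give \eqref{eq:outer}.

Now let $\theta\neq0$ be arbitrary, and let $\zeta\in\mathcal K$ be nearest to $\bZ\theta/\|\theta\|$. Use the third coordinate of $\Omega$ to realize an optimal coupling. This gives a uniformly distributed index $\iota:\Omega\to\{1,\dots,T\}$ with $\|(\lambda_\iota,\zeta_\iota)-(\lambda,Z)\|\le\eta$. Put $W=z_\iota^\top\theta$. Then $\lambda_\iota W$ has the empirical law of $(x_i^\top\theta)_i$, and on the event \eqref{eq:outer},
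\begin{equation}\label{eq:embed}
\|\lambda_\iota-\lambda\|\le\eta,\qquad\big\|W-\|\theta\|Z\big\|\le\sqrt\gamma\,\|v\|+6\eta\|\theta\| .
\end{equation}

\paragraph{Every regular point is nearly matched by a portfolio.}
Fix a regular $W$, and put $Y=\lambda W$, $b=b(W)$ and $t=t(W)$. We claim that for each $\eta>0$, with high probability,
\begin{equation}\label{eq:inner}
\text{some feasible }\theta\text{ has }\ d_\alpha\big((x_i^\top\theta)_i\big)\le d_\alpha(Y)+\eta\ \text{ for all }\alpha\in[0,1].
\end{equation}

Let $s_\pm^2=1+(b\pm\eta)^2+t^2$. Since \eqref{eq:ball} is strict, we may assume $\eta$ so small that $\|W-s_\pm Z\|<\sqrt\gamma\,t$. Let $E$ be the set of $y\in\R^T$ such that the vector $(\lambda_iy_i)_i$ satisfies the inequalities in \eqref{eq:inner} and has mean within $\Delta\eta/2$ of $\E Y$. This set depends only on the radii. It is convex, and it is compact because $d_0+d_1$ is the range.

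Fix a sign, and write $\bZ_1+(b\pm\eta)\bZ_2+t\sg=s_\pm\zeta$. The vector $\zeta$ is standard Gaussian and independent of the radii. With additional randomization, choose $y_i$ so that the triples $(\lambda_i,\zeta_i,y_i)$ are independent copies of $(\lambda,Z,W)$. By (D4) and the law of large numbers, with high probability $y\in E$ and $\|y-s_\pm\zeta\|<t\|\sh\|$. Apply Lemma~\ref{lem:gordon}(ii), conditionally, to the set $E-\bZ_1-(b\pm\eta)\bZ_2$. With high probability we obtain $\theta^\pm=(1,b\pm\eta,v^\pm)$ with $\bZ\theta^\pm\in E$.

Since $\Delta(b-b_0)=\E Y$, the affine function $\Delta(\theta_2-b_0)-\bar x^\top\theta$ is positive at $\theta^+$ and negative at $\theta^-$. Some convex combination $\theta$ of the two is therefore feasible, and $\bZ\theta\in E$. This proves \eqref{eq:inner}.

\paragraph{Uniform convergence.}
For large $T$ we have $S\succ0$ almost surely. By (D1), the empirical objectives are then coercive, so minimizers exist.

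Consider the countably many events \eqref{eq:outer} and \eqref{eq:inner} with $1/\eta\in\mathbb N$ and $W\in\mathcal W$. Every subsequence of sample sizes has a further subsequence along which, almost surely, each of these events holds eventually. Fix such a sample path.

Take any $\nu_T$ and any feasible minimizers $\theta_T=(1,b_T,v_T)$ of the empirical $D_{\nu_T}$. By compactness we may pass to a subsequence with $\nu_T\to\nu$. By \eqref{eq:inner} and \eqref{eq:count}, the minimal values have limit superior at most $V(\nu)$. By \eqref{eq:embed}, with $\eta\to0$ slowly, and by the constraint in \eqref{eq:canon}, the rest of \eqref{eq:approx} holds with $t_T=\|v_T\|$. Now \eqref{eq:stab} and continuity of $L$ give
\[
\{(b_T-b_0)^2+\|v_T\|^2\}/s_0^2-L(\nu_T)\to0 .
\]
The choices of $\nu_T$ and $\theta_T$ were arbitrary, so the supremum in the theorem tends to zero on this path. The subsequence criterion gives convergence in probability. \qed

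\subsection{Proof of Theorem~\ref{thm:high}}

\paragraph{The estimated parameters.}
The following estimates are of the kind obtained by \citet{EK10}. We need a uniform lower bound on the estimated radii, so we give the argument. Let $\bar x_{-i}$ and $S_{-i}$ be the leave-one-out versions of $\bar x$ and $S$.

Choose $\eta>0$ with $\P(\lambda>\eta)>\gamma$. Then
\[
\theta^\top S\theta\ge\frac{\eta^2}T\min_{a\in\R}\sum_{i:\lambda_i>\eta}(z_i^\top\theta-a/\lambda_i)^2 .
\]
Given the radii, the minimum is a standard Wishart quadratic form with $n=\#\{i:\lambda_i>\eta\}-1$ degrees of freedom. The least singular value of an $n\times N$ standard Gaussian matrix is below $\sqrt n-\sqrt N-y$ with probability at most $e^{-y^2/2}$ \citep{DS}. The same reasoning applies to each $S_{-i}$. Hence, with high probability, $\|S^{-1}\|_{\rm op}$ and all $\|S_{-i}^{-1}\|_{\rm op}$ are bounded by one constant.

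Put $\chi=\tr(S^{-1})/N$. Then $\chi=O_p(1)$ and $1/\chi\le\tr(S)/N=O_p(1)$. The matrix $S-S_{-i}$ is positive semidefinite of rank one, so $\tr(S_{-i}^{-1})/N=\chi+O_p(1/N)$ uniformly in $i$. Since $\|\bar x\|=O_p(1)$ and $\sum_i\|x_i\|^2=O_p(T^2)$, we also have $\max_i\|\bar x_{-i}\|=O_p(1)$.

Given everything except $z_i$, the variable $Q_i^{1/2}=\|S_{-i}^{-1/2}(\lambda_iz_i-\bar x_{-i})\|/\sqrt N$ is Lipschitz in $z_i$, with constant $\lambda_i\|S_{-i}^{-1/2}\|_{\rm op}/\sqrt N$. Its second moment is $\{\lambda_i^2\tr S_{-i}^{-1}+\bar x_{-i}^\top S_{-i}^{-1}\bar x_{-i}\}/N$. Gaussian concentration and a union bound give, uniformly in $i$,
\begin{equation}\label{eq:radii}
(1-o_p(1))\,\lambda_i\le(Q_i/\chi)^{1/2}\le(1+o_p(1))\,\lambda_i+o_p(1).
\end{equation}
Thus $\bar Q/\chi\pto1$, and the bounds \eqref{eq:radii} also hold for $\hat\lambda_i$.

The joint law of $(S,\bar x)$ is rotation invariant. Hence, for $j,l\le2$,
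\[
e_j^\top S^{-1}e_l=\chi\one_{j=l}+o_p(1),\qquad e_j^\top S^{-1}\bar x=o_p(1).
\]
Let $\Pi$ be the orthogonal projection onto the column space of the matrix with rows $x_i^\top$. Then $\bar x^\top(S+\bar x\bar x^\top)^{-1}\bar x=\one^\top\Pi\one/T$. By sign symmetry of the rows, $\one^\top\Pi\one$ has the law of $\sigma^\top\Pi\sigma$ for independent random signs $\sigma$. This has mean $N$ and variance at most $2N$. The Sherman--Morrison formula gives $\bar x^\top S^{-1}\bar x\pto\gamma/(1-\gamma)$. Substituting in \eqref{eq:tilde} yields $(\hat\Delta,\hat b_0)\pto(\Delta,b_0)$.

\paragraph{The estimated error function.}
Realize the empirical law of the $\hat\lambda_i$ as a quantile transform $\hat\lambda$ of the first coordinate of $\Omega$. By \eqref{eq:radii}, the law of large numbers and the subsequence criterion, we may fix a sample path on which:
\begin{itemize}
\item $\hat\lambda\to\lambda$ in $L^2(\Omega)$ and $(\hat\Delta,\hat b_0)\to(\Delta,b_0)$;
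\item if $\E\lambda^{-2}<\infty$, then $\hat\lambda^{-2}$ is uniformly integrable.
\end{itemize}
The second property uses the lower bound in \eqref{eq:radii}. Let $\nu_T\to\nu$, and let $\hat V$ be the value of the estimated version of \eqref{eq:limit}. We show that $\limsup\hat V(\nu_T)\le V(\nu)$.

Fix a regular $W$, and let $\mathcal I$ be the smallest closed interval that contains $\lambda W$ almost surely. Let $Y_T$ be $\hat\lambda W$ clipped to $\mathcal I$, and put $W_T=Y_T/\hat\lambda$. Then $W_T\to W$ in measure, and
\[
|W_T|\le|W|+\dist(0,\mathcal I)/\hat\lambda .
\]
If $\dist(0,\mathcal I)>0$, then $\E\lambda^{-2}<\infty$, because $W\in L^2$. In either case $W_T^2$ is uniformly integrable, so $W_T\to W$ in $L^2$. Hence $W_T$ is eventually feasible for the estimated problem. By (D4), $D_{\nu_T}(Y_T)\to D_\nu(\lambda W)$. Taking the infimum over $W$ proves the bound on $\hat V$.

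By \eqref{eq:ball} for the estimated problems, their solutions therefore satisfy \eqref{eq:approx}. So \eqref{eq:stab} gives $\hat L(\nu_T)\to L(\nu)$. Since $\cP([0,1])$ is compact and $L$ is continuous, $\sup_\nu|\hat L(\nu)-L(\nu)|\to0$.

It follows that $L(\hat\nu)\pto L_*$. The proof of Theorem~\ref{thm:limit} is uniform over all $\nu$, and every $\nu$ corresponds to a spectral measure. Hence both $\ell(\hat w_{\hat m})$ and $\inf_m\inf_{\hat w_m}\ell(\hat w_m)$ converge in probability to $L_*>0$. \qed

\subsection{Proof of Corollary~\ref{cor:all}}

Let $w$ minimize a risk-averse criterion $\mathcal R$, and let $y$ be its vector of losses. For large $T$ we have $\hat\Sigma\succ0$ almost surely, so $y$ is not constant. By optimality, there is $d\in\partial\mathcal R(y)$ with $d^\top y'=d^\top y$ for every feasible loss vector $y'$. The vector $d$ is not constant, since otherwise $\mathcal R(\bar y\one)\ge\mathcal R(y)$.

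For every permutation $\pi$, the equality $\mathcal R(\pi y)=\mathcal R(y)$ gives $d^\top\pi y\le d^\top y$. Hence $y$ minimizes $y'\mapsto\max_\pi d^\top\pi y'$ over the feasible loss vectors. This function is a linear combination of order statistics with nondecreasing, nonconstant weights. The sample mean is fixed on the feasible set. So, up to a positive factor and an additive constant, the function is $\rho_m$ for some $m\ne\delta_0$. Thus $w$ is one of the portfolios $\hat w_m$, and Theorem~\ref{thm:high} applies. \qed

\subsection{Proof of Proposition~\ref{prop:mvo}}

\paragraph{Explicit solutions.}
Let $\psi$ be smooth and odd, with $\beta/2\le\psi'\le2\beta$. Define $Y$, $A$ and $B$ by
\[
Y+\lambda^2\psi(Y)=\lambda Z,\qquad A=\E[Z\lambda\psi(Y)],\qquad B=\E[\lambda^2\psi(Y)^2].
\]
Then $Y$ is symmetric, $|\lambda\psi(Y)|\le|Z|$, $|Y|\le C|Z|$, and $A-B=\E[Y\psi(Y)]>0$.

Suppose that $A=\gamma$. Put $s^2=\gamma/(\gamma-B)$ and $W=s(Z-\lambda\psi(Y))=sY/\lambda$. Then $s(W)=s$, $b(W)=0$ and $\|W-sZ\|^2=\gamma(s^2-1)$. By \eqref{eq:square}, $W\in\cH$. For any $W'\in\cH$ with $t'=t(W')$, inequality \eqref{eq:ball} and the Cauchy--Schwarz inequality give
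\begin{equation}\label{eq:cert}
\E[\lambda W'\psi(Y)]\ge\gamma\sqrt{1+t'^2}-\sqrt{\gamma B}\,t'\ge\sqrt{\gamma(\gamma-B)}=\E[\lambda W\psi(Y)].
\end{equation}

Let $a=\psi\circ q_Y$, which is integrable with mean zero. For $Y'=\lambda W'$, Fubini's theorem gives
\[
\E[Y'\psi(Y)]=\int\operatorname{Cov}\big(Y',\one_{Y>q_Y(\alpha)}\big)\,da(\alpha)\le\int\alpha(1-\alpha)\,d_\alpha(Y')\,da(\alpha),
\]
with equality at $Y'=sY$. Define a probability measure by $d\nu\propto\alpha(1-\alpha)\,da$. By \eqref{eq:cert}, $W=W_\nu$. Hence $L(\nu)=s^2-1=B/(\gamma-B)$.

\paragraph{The limit for MVO.}
For $\psi(y)=\beta y$ we have $\lambda\psi(Y)=hZ$ and $Y=Z\sqrt{h(1-h)/\beta}$, so $A=\gamma$ and $B=\E h^2$. By \eqref{eq:cert} and the Cauchy--Schwarz inequality, the corresponding $W$ also minimizes the standard deviation of $\lambda W$ over $\cH$. The standard deviation has properties (D1)--(D4). The proof of Theorem~\ref{thm:limit} therefore applies to it, once a bound on the standard deviation is added to \eqref{eq:inner}. This gives $\ell(\hat w_{\rm MV})\pto L_{\rm MV}$.

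\paragraph{Strict improvement.}
Consider $\psi(y)=\beta'y+\eta\phi(y)$, with $\phi\in C_c^\infty(\R)$ odd and $(\beta',\eta)$ near $(\beta,0)$. By dominated convergence, $A$ and $B$ are continuously differentiable in $(\beta',\eta)$. At $(\beta,0)$, the derivative of $\psi(Y)$ in $\eta$ is $\phi(Y)/(1+\beta\lambda^2)$. Hence
\[
\partial_\eta A=\E[Y\phi(Y)],\quad\partial_\eta B=2\E[hY\phi(Y)],\quad\partial_{\beta'}A=\E Y^2>0,\quad\partial_{\beta'}B=2\E[hY^2].
\]
By the implicit function theorem, $B$ has derivative $2\E[(h-\kappa)Y\phi(Y)]$ along the curve $A=\gamma$, where $\kappa=\E[hY^2]/\E Y^2\in(0,1)$. If this is nonzero for some $\phi$, then $B$ can be lowered and $L_*<L_{\rm MV}$.

Otherwise the even function $\E[h-\kappa\mid Y]$ vanishes. Taking Fourier transforms gives $\E[(h-\kappa)e^{-yh(1-h)}]=0$ for all $y\ge0$, so $\E[h\mid h(1-h)]=\kappa$. For $\eta<1/2$ this implies
\[
\E[\kappa-h;\,h<\eta]=\E[h-\kappa;\,h>1-\eta].
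\]
Thus $\P(h<\eta)$ and $\P(h>1-\eta)$ have the same order as $\eta\to0$. For Student and Laplace returns, one of these probabilities is of polynomial order in $\eta$ and the other is exponentially small in $1/\eta$. So this case cannot occur for them. \qed

\subsection{Auxiliary Lemmas}

\begin{lem}\label{lem:D}
The functionals $D_\nu$ have the following properties on $L^1$.
\begin{itemize}
\item[(D1)] They are convex, positively homogeneous and law invariant, and $D_\nu(Y)\ge\frac12\E|Y-\E Y|$.
\item[(D2)] If $\nu_n\to\nu$ weakly and $Y_n\to Y$ weakly in $L^1$, then $\liminf D_{\nu_n}(Y_n)\ge D_\nu(Y)$.
\item[(D3)] Clipping $Y$ to an interval does not increase $D_\nu(Y)$.
\item[(D4)] If $Y$ is bounded, then $\alpha\mapsto d_\alpha(Y)$ is continuous on $[0,1]$. If also $Y_n\to Y$ in law and $\operatorname{ess\,inf}Y\le Y_n\le\operatorname{ess\,sup}Y$, then $\sup_\alpha|d_\alpha(Y_n)-d_\alpha(Y)|\to0$.
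\end{itemize}
\end{lem}

\begin{proof}
The first three properties in (D1) are inherited from CVaR. The function $\alpha(1-\alpha)d_\alpha(Y)=\int_\alpha^1(q_Y-\E Y)$ is concave and nonnegative, with maximum $\frac12\E|Y-\E Y|$. It is therefore at least $\min(\alpha,1-\alpha)$ times that maximum. This proves the lower bound for $0<\alpha<1$, and $d_0,d_1$ are the limits at the endpoints.

For $\alpha<1$, $\CVaR_\alpha$ is convex and continuous on $L^1$, hence weakly lower semicontinuous. It is also nondecreasing and left-continuous in $\alpha\in[0,1]$. So $\liminf d_{\alpha_n}(Y_n)\ge d_\alpha(Y)$ whenever $\alpha_n\to\alpha$. Skorokhod's representation and Fatou's lemma give (D2).

For $0<\alpha<1$, $d_\alpha(Y)$ is the average of $q_Y(t)-q_Y(t')$ over $t'<\alpha<t$. Clipping does not increase these differences, which gives (D3).

In (D4), $\CVaR_\alpha(\pm Y_n)\to\CVaR_\alpha(\pm Y)$ for $\alpha<1$ by bounded convergence. The same holds at $\alpha=1$, by monotonicity in $\alpha$ and the assumed bounds. These functions of $\alpha$ are monotone and their limits are continuous on $[0,1]$, so the convergence is uniform.
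\end{proof}

\begin{lem}\label{lem:gordon}
Let $G\in\R^{T\times n}$, $\sg\in\R^T$ and $\sh\in\R^n$ have independent standard Gaussian entries. Let $t\ge0$, and let $E\subset\R^T$ be closed.
\begin{itemize}
\item[(i)] $\P(Gv\in E\text{ for some }\|v\|=t)\le2\,\P(\dist(t\sg,E)\le t\|\sh\|)$.
\item[(ii)] If $E$ is compact and convex, then $\P(Gv\notin E\text{ for all }\|v\|\le t)\le2\,\P(\dist(t\sg,E)>t\|\sh\|)$.
\end{itemize}
\end{lem}

\begin{proof}
We may assume that $E$ is nonempty and, by exhaustion, compact. For compact $\mathcal B\subset\R^n$, put
\[
\Psi=\min_{v\in\mathcal B,\,y\in E}\max_{\|a\|\le1}a^\top(Gv-y),\qquad
\Psi'=\min_{v\in\mathcal B,\,y\in E}\max_{\|a\|\le1}\big\{\|v\|\,a^\top\sg+\|a\|\,\sh^\top v-a^\top y\big\}.
\]
The Gaussian min-max theorem states that $\P(\Psi<\eta)\le2\P(\Psi'\le\eta)$ for all $\eta$. If $\mathcal B$ and $E$ are convex, it also gives $\P(\Psi>\eta)\le2\P(\Psi'\ge\eta)$. See \citet{Gordon,TOH}, and \citet{MM} for the form with a variable that does not multiply $G$.

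Let $\Psi''=(\dist(t\sg,E)-t\|\sh\|)_+$. If $\mathcal B$ is the sphere of radius $t$, then $\Psi'=\Psi''$. If $\mathcal B$ is the ball of radius $t$, then $\Psi'\le\Psi''$. In both cases $\Psi=0$ exactly when $G\mathcal B$ meets $E$. Letting $\eta\downarrow0$ proves both claims.
\end{proof}

\end{document}
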